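\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Representative Allocations with Strategic Bidders:\\ One Common-Value Auction That Is Nearly Optimal\\ for Every Finite Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A publisher who serves guaranteed contracts by bidding in a spot market relies on the spot price to tell her what an impression is worth. When bidders are strategic and privately informed, the price may reveal little, or they may keep all the gains from trade. We determine what the publisher can guarantee, up to an error that vanishes with the number of bidders.

There are $n$ risk-neutral bidders with a common prior, a common value in $[0,1]$, and arbitrary finite signals. The publisher has a convex cost of withholding impressions from her contracts. We give one auction, which uses no knowledge of the prior or the signals, whose payoff in \emph{every} equilibrium is at most $3/\sqrt n$ below the worst-equilibrium payoff of \emph{any} finite mechanism with voluntary participation, even one designed for the true information structure. Up to this error, the best guarantee is the full surplus given the bidders' hierarchies of beliefs. The order $1/\sqrt n$ of the gap to this surplus is optimal.

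When different signals of a bidder give different estimates of the value, as they generically do, this surplus is the first best under pooled information. Continuous representative allocations are then delivered exactly, outside an event of arbitrarily small probability. We give extensions to private values in thick markets and, for affiliated signals, to per-impression charging.
\end{abstract}

\section{Introduction}

A publisher of display advertising divides her impressions between guaranteed contracts and a spot market. She usually knows less about an impression than the spot bidders do, since each of them has his own record of the user. Ghosh, McAfee, Papineni and Vassilvitskii \cite{GMPV} proposed that she let the market inform her. She enters a random bid for each contract, so that it wins a chosen share of the impressions at every price. If price reflects value, this gives the contract a representative mix of impressions at a controlled cost in revenue.

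Their analysis takes the distribution of spot prices as given, and appeals to the theorems of Wilson \cite{Wilson} and Milgrom \cite{Milgrom} for the link between price and value. They leave the strategic response of the spot bidders open. That response can remove the whole benefit of the spot market. Suppose one bidder knows the value and the rest know nothing. In a second-price auction it is an equilibrium for the insider to bid the value and the others to bid zero. The publisher is then never paid more than her own bid, however many bidders there are.

Can a different auction both discover the value and collect it, when the publisher does not know who knows what? The two goals conflict. She needs the bidders' information to decide whether to sell, and a bidder who expects to be charged for his information has a reason to hide it.

{\bf Selling the right to bid.} We resolve the conflict by selling the right to bid against the publisher \emph{before} any information is disclosed. Each bidder reports his beliefs and says whether he wants this right. One bidder receives it, pays a premium, is shown all the reports, and bids against the publisher's random bid. A bidder's reports now matter to the sale only when somebody else holds the right, so a very small incentive makes them truthful. Every bidder would see the same reports as holder, so competition drives the premium up to the value of using them.

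\subsection{Our Contributions}

We consider $n\ge2$ risk-neutral bidders with a common prior, finitely many signals each, and a common value $v\in[0,1]$. Let $\phi(x)$ be the gains from trade between the publisher and the spot market when the impression is known to be worth $x$. Let $V^*$ be the expected value given all the bidders' hierarchies of beliefs: their estimates of $v$, their beliefs about $v$ and one another's estimates, and so on.

Our main result (Theorem~\ref{t:main}) is that $\E\phi(V^*)$ is what the publisher can guarantee, up to $3/\sqrt n$. One auction earns at least $\E\phi(V^*)-3/\sqrt n$ in every equilibrium of every such information structure. Every finite mechanism with voluntary participation has an equilibrium that earns at most $\E\phi(V^*)$. Thus knowing the information structure adds at most $3/\sqrt n$ to the guarantee. Except for degenerate costs, there are structures on which every mechanism falls short of $\E\phi(V^*)$ by order $1/\sqrt n$ (Theorem~\ref{t:lower}).

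Generically, $V^*$ is the expected value given \emph{all} the signals. In that case, for continuous allocations, the assumptions of \cite{GMPV} become consequences of equilibrium. The contracts compete against a price equal to this expected value, and its distribution does not respond to their bids (Theorem~\ref{t:mult}).

{\bf Organization.} Section~\ref{s:single} treats one contract and proves the main result. Section~\ref{s:mult} treats several contracts. Section~\ref{s:private} allows private values, provided many bidders have values near the top. Section~\ref{s:cpm} replaces the premium by a per-impression price, for affiliated signals and Lipschitz allocations.

\subsubsection{Related Work}

The closest work is on informationally robust auctions. Du \cite{Du} showed that a seller with no cost can obtain nearly the full expected common value from many bidders, whatever their information. Brooks and Du \cite{BD} found the auction with the best worst-case profit for a seller with a production cost, and the convergence rate $1/\sqrt n$. Brooks, Du and Zhang \cite{BDZ} let the price depend on the number of willing buyers. With a supply curve, they show that welfare in a large market is at least its level under no information. In our notation the benchmark in these results is $\phi(\E v)$, which gives no credit for using what the bidders know. If the cost is $1/2$ and $v$ is a fair bit known to one bidder, that benchmark is $0$ and ours is $1/4$. Our premium rule is taken from \cite{BDZ}, and Lemma~\ref{l:entry} is a finite form of their argument. Theorem~\ref{t:lower} adapts the information structure of \cite{BD}.

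Abreu and Matsushima \cite{AM} and Bergemann, Morris and Takahashi \cite{BMT} characterized which types a mechanism can force to behave differently. Section~\ref{s:reveal} specializes their ideas, with the elicitation method of \cite{BDM}. Selling an option before information arrives is familiar from sequential screening \cite{CL,ES}. Elicited beliefs substitute for a prior in the private-value auctions of \cite{Brooks,CLL}. What is new here is that these tools combine into a single auction that nearly meets the upper bound for each information structure separately.

The surplus-extracting mechanisms of \cite{CM,MMR} are built from the distribution of the signals, and need them to be correlated. The aggregation theorems of \cite{Wilson,Milgrom,PS} concern standard auctions with conditionally independent signals. In display advertising, Abraham et al.\ \cite{AABG} study the revenue lost to insiders, and Arnosti, Beck and Milgrom \cite{ABM} protect contracts from adverse selection when spot bidders know their own values.

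\section{Single contract}
\label{s:single}

An \emph{information structure} is a joint distribution of the value $v\in[0,1]$ and signals $s=(s_1,\dots,s_n)$. Each $s_i$ takes finitely many values, all with positive probability. The bidders know the distribution, and bidder $i$ observes $s_i$. His utility is $v$ if he receives the impression, less his payment. The publisher never observes $v$. We write
\[
r_i=\E[v\mid s_i],\qquad V=\E[v\mid s]
\]
for bidder $i$'s \emph{estimate} and the \emph{pooled estimate}.

A mechanism, possibly with several rounds, sets payments and gives the impression to the contract, to one bidder, or to nobody. Participation is always voluntary: each bidder has a strategy under which he pays nothing. Equilibrium means Bayes--Nash equilibrium, with mixing represented by independent private random seeds. A mechanism is \emph{admissible} if it has an equilibrium for every information structure. All finite mechanisms are admissible. The condition rules out devices, such as integer games, that remove equilibria by denying bidders a best reply.

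Given an equilibrium, let $q$ be the probability, conditional on $s$, that the contract does \emph{not} receive the impression. The publisher's payoff is
\[
\Pi=\E[\text{revenue}]-\E\, C(q),
\]
where $C$ is continuous and convex on $[0,1]$, normalized so that $\min C=0$. The program of \cite{GMPV} minimizes a convex distance ${\bf u}(1-q,d)$ from the contract's target share $d$, subject to constraints on delivery and on forgone revenue. Its Lagrangian has our form, with $C(q)=\kappa\,{\bf u}(1-q,d)+\mu q+\text{const}$. The choice $C(q)=cq$ is an ordinary production cost.

Let $\phi(x)=\max_{q\in[0,1]}(xq-C(q))$, and let $H(x)$ be the largest maximizer. Then $H$ is the right derivative of the convex function $\phi$, and $\phi(x)=\int_0^xH\in[0,1]$ for $x\in[0,1]$. As in \cite{GMPV}, the publisher draws a random bid $R\ge0$ with $\Pr[R\le x]=H(x)$ on $[0,1]$; any remaining mass is placed at $2$. Integration by parts gives
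\begin{equation}\label{e:cost}
\E[R\,\1\{R\le b\}]=bH(b)-\phi(b)=C(H(b)).
\end{equation}
A bid $b\in[0,1]$ in a second-price auction against $R$, winning ties, therefore earns
\[
U(b,v)=vH(b)-C(H(b))\in[-1,1].
\]
This is affine in $v$, and $\max_bU(b,x)=U(x,x)=\phi(x)$.

\subsection{What a price can reveal}
\label{s:reveal}

Some information cannot be drawn out. If $v=s_1\oplus s_2$ for independent fair bits, then a bidder gains nothing from looking at his bit as long as the others ignore theirs.

To make this general, partition each bidder's signals into cells. Call the partitions \emph{closed} if, for every $i$ and every event $B$ that specifies the cells of the other bidders, both
\[
\Pr[B\mid s_i]\qquad\text{and}\qquad\E[v\1_B\mid s_i]
\]
depend only on the cell of $s_i$.

The coarsest closed partitions can be found by asking a fixed list of questions. Let $m_{i,t}\in[0,1]$ denote bidder $i$'s answer to question $t=1,2,\dots$. Fix a sequence $(e_t,M_t)$, where $e_t\in\{0,1\}$ and $M_t$ is a monomial in the variables $m_{l,t'}$ with $t'<t$. We require that $(e_1,M_1)=(1,1)$ and that every pair of an exponent and a monomial occurs. (List each pair infinitely often, and replace by $(1,1)$ the first entry and any entry that comes too early.) Let $M_{i,t}(m)$ be $M_t$ with bidder $i$'s own variables set to $1$. The \emph{truthful answers} are defined recursively by
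\[
\tau_{i,t}=\E[\,v^{e_t}M_{i,t}(\tau)\mid s_i\,].
\]
In particular $\tau_{i,1}=r_i$. Write $\tau_i=(\tau_{i,t})_{t\ge1}$ and $\tau=(\tau_1,\dots,\tau_n)$, and set
\[
V^*=\E[v\mid\tau].
\]

\begin{lemma}\label{l:closed}
The partitions according to the values of the $\tau_i$ are closed, and all closed partitions refine them.
\end{lemma}

\begin{proof}
For $e\in\{0,1\}$ and any monomial $M$ in the other bidders' answers, $\E[v^eM(\tau_{-i})\mid s_i]$ is a coordinate of $\tau_i$. Since $\tau_{-i}$ takes finitely many values, the indicator of each value agrees with a polynomial in finitely many of its coordinates. This proves closedness. Conversely, fix any closed partitions. If all answers before the $t$-th are constant on cells, then $M_{i,t}(\tau)$ is a function of the other bidders' cells, so $\tau_{i,t}$ is constant on cells too.
\end{proof}

Thus $V^*$ does not depend on the list of questions. In the example above, $V^*=1/2$. If each $r_i$ is a one-to-one function of $s_i$, then $V^*=V$. Later questions can matter: let $s_1=v+z$ and $s_2=z$, where $v$ and $z$ are independent fair bits. Then $r_2$ is constant, but bidder 2's forecast of $r_1$ reveals $z$, and $V^*=v$.

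\begin{proposition}\label{p:upper}
For every information structure, every admissible mechanism has an equilibrium with $\Pi\le\E\phi(V^*)$.
\end{proposition}

\begin{proof}
Take an equilibrium for the information structure in which bidder $i$ observes only $\tau_i$. Against these strategies, the utility of any plan of action for a bidder who observes $s_i$ is determined by the numbers $\Pr[B\mid s_i]$ and $\E[v\1_B\mid s_i]$, where $B$ specifies $\tau_{-i}$. By Lemma~\ref{l:closed} they depend only on $\tau_i$. So the strategies remain an equilibrium when the full signals are observed.

In this equilibrium $q$ is a function of $\tau$. The bidders' expected utilities are nonnegative, so expected revenue is at most $\E[vq]=\E[V^*q]$. Hence $\Pi\le\E[V^*q-C(q)]\le\E\phi(V^*)$.
\end{proof}

\subsection{The option auction}

The auction has three parameters: an integer $1\le h\le n/2$, a width $\ell>0$, and an audit probability $\lambda$ with $0<\lambda\le1/((2+\max C)\sqrt n)$. Except in Section~\ref{s:private}, we take $h=\lfloor n/2\rfloor$ and $\ell=\sqrt n$. The \emph{premium} is
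\[
p(N)=\min\{1,(N-h)^+/\ell\}.
\]

\begin{enumerate}
\item Simultaneously, each bidder submits answers $m_i$ and says whether he \emph{enters}. Let $N$ be the number of entrants.
\item With probability $\lambda$ the auction ends in an \emph{audit}. A bidder $i$ is chosen uniformly, and a question $t$ with probability $2^{-t}$. He pays $m_{i,t}^2/2$. If $e_t=1$, he receives the impression with probability $m_{i,t}M_{i,t}(m)$. If $e_t=0$, he receives that amount in cash. An impression he does not receive goes to the contract.
\item Otherwise one bidder becomes the \emph{holder}. Each entrant is chosen with probability $1/\max\{N,h\}$, and any remaining probability is divided equally among the non-entrants. The holder pays $p(N)$.
\item The holder is shown $N$ and all the answers, and submits a bid $b\in[0,1]$. The publisher draws $R$. If $R\le b$, the holder receives the impression and pays $R$. Otherwise it goes to the contract.
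\end{enumerate}

A non-entrant can be chosen only when $p(N)=0$. So a bidder who stays out and submits zeros pays nothing.

Suppose $N$ other bidders enter. By entering as well, a bidder raises his chance of being the holder in step 3 by
\begin{equation}\label{e:rho}
\rho(N)=\frac1h-\frac{1-N/h}{n-N}=\frac{n-h}{h(n-N)}\quad(N<h),\qquad
\rho(N)=\frac1{N+1}\quad(N\ge h).
\end{equation}
Note that $0\le\rho\le1/h$. Let $\omega(N)=(n-N)\rho(N)$ be the total of these increases over the non-entrants. The premium is chosen to vary only where $\omega$ is close to $1$.

\begin{lemma}\label{l:entry}
Let $h=\lfloor n/2\rfloor$ and $\ell=\sqrt n$. For all $x\in[0,1]$ and $N\in\{0,\dots,n\}$,
\[
x-p(N)\le\omega(N)\bigl(x-p(N+1)\bigr)+2/\sqrt n .
\]
\end{lemma}

\begin{proof}
If $N<h$, both premiums vanish and $\omega(N)=n/h-1\ge1$. If $N\ge h$, put $z=N+1-h$. Then
\[
0\le1-\omega(N)=\frac{2N+1-n}{N+1}\le\frac{4z}{n}.
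\]
Therefore $x-p(N)-\omega(N)(x-p(N+1))$ equals
\[
p(N+1)-p(N)+(1-\omega(N))\bigl(x-p(N+1)\bigr)
\le\frac1{\sqrt n}+\frac{4z}{n}\Bigl(1-\frac z{\sqrt n}\Bigr)^+\le\frac2{\sqrt n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:main}
The option auction depends only on $n$ and $C$, and is admissible. For every information structure, each of its equilibria satisfies
\[
\Pi\ge\E\phi(V^*)-3/\sqrt n .
\]
Consequently, on every information structure, its worst equilibrium is at most $3/\sqrt n$ below the worst equilibrium of any admissible mechanism.
\end{theorem}

\begin{proof}
Existence of an equilibrium is shown in Appendix~\ref{a:exist}, and the last sentence follows from Proposition~\ref{p:upper}. Fix an equilibrium.

\emph{The answers are truthful.} Let bidder $i$ change $m_{i,t}$, keeping his other answers, his entry decision, and his final bid as a function of $N$ and the others' answers. His utility outside the audit is unchanged, since he neither receives nor pays anything when someone else is the holder. His other audits are unchanged, since their monomials omit his own answers. So $m_{i,t}$ almost surely maximizes
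\[
y\mapsto y\,\E[v^{e_t}M_{i,t}(m)\mid s_i]-y^2/2 .
\]
By induction on $t$, we get $m=\tau$ almost surely.

\emph{A non-entrant does not gain by entering.} Let $N_{-i}$ count the entrants other than $i$. Let $\mathcal G_i$ be generated by $s_i$, bidder $i$'s seed, $\tau_{-i}$ and $N_{-i}$. This is what he would know as holder, whether or not he entered. Being chosen tells him nothing more, since its probability depends only on his own decision and $N_{-i}$. So in either case the right to bid, used optimally, is worth $A_i=\phi(\E[v\mid\mathcal G_i])$ to him.

Let $O_i$ be any event, determined by his signal and seed, on which he stays out. On $O_i$ we have $N=N_{-i}$. Let him enter on $O_i$ and then bid optimally. If $N<h$ he still pays no premium, and if $N\ge h$ he previously had no chance of being the holder. His gain, conditional on no audit, is thus at least
\[
\E\bigl[\1_{O_i}\,\rho(N)\,(A_i-p(N+1))\bigr],
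\]
and this must be nonpositive.

The $A_i$ may differ, because bidders may have information that $\tau$ omits. They have a common lower bound, however. Let $W=\E[v\mid\tau,N]$, computed in the equilibrium. On $O_i$, the variable $W$ is $\mathcal G_i$-measurable. It is therefore an available bid, and $A_i\ge\E[U(W,v)\mid\mathcal G_i]$ there. Hence
\begin{equation}\label{e:key}
\E\bigl[\1_{O_i}\,\rho(N)\,\bigl(U(W,v)-p(N+1)\bigr)\bigr]\le0 .
\end{equation}

\emph{The premium collects the surplus.} Take $O_i$ to be the whole event that $i$ stays out, and sum (\ref{e:key}) over $i$. Since $\sum_i\1_{O_i}=n-N$ and $\E[U(W,v)\mid\tau,N]=\phi(W)$, we obtain
\[
\E\bigl[\omega(N)\,(\phi(W)-p(N+1))\bigr]\le0 .
\]
Apply Lemma~\ref{l:entry} with $x=\phi(W)$, and then Jensen's inequality with $\E[W\mid\tau]=V^*$:
\begin{equation}\label{e:prem}
\E\,p(N)\ge\E\phi(W)-2/\sqrt n\ge\E\phi(V^*)-2/\sqrt n .
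\end{equation}

\emph{The final sale covers the cost.} By (\ref{e:cost}), expected revenue conditional on no audit is $\E\,p(N)+\E\,C(H(b))$. Revenue in an audit is at least $-1$. By convexity, $\E\,C(q)\le\lambda\max C+(1-\lambda)\E\,C(H(b))$. Therefore
\begin{equation}\label{e:pay}
\Pi\ge(1-\lambda)\E\,p(N)-\lambda(1+\max C)\ge\E\,p(N)-1/\sqrt n .
\end{equation}
Combining (\ref{e:prem}) and (\ref{e:pay}) finishes the proof.
\end{proof}

If only the first few questions are asked, the same proof gives the lower bound on $\Pi$ with $\tau$ restricted to those questions. Usually one question is enough.

\begin{corollary}\label{c:first}
Suppose each $r_i$ is a one-to-one function of $s_i$. If the option auction asks only the first question, every equilibrium has $\Pi\ge\E\phi(V)-3/\sqrt n$. No equilibrium of any mechanism has $\Pi>\E\phi(V)$.
\end{corollary}

\begin{proof}
The first answers reveal $s$. For the second claim, expected revenue is at most $\E[vq]=\E[Vq]$.
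\end{proof}

For fixed signal sets and a fixed finite set of at least two values, the hypothesis holds for almost every joint distribution, since a tie between two estimates is a nontrivial polynomial equation.

\subsection{The rate is optimal}

The gap to $\E\phi(V^*)$ is unavoidable, even for a publisher who knows the information structure and chooses the equilibrium. See Appendix~\ref{a:lower} for the proof.

\begin{theorem}\label{t:lower}
For $n\ge4$ and $x_0\in[0,1)$, there is an information structure with $V^*=v$ in which every equilibrium of every mechanism satisfies
\[
\Pi\le\E\phi(V^*)-\frac{H(x_0)(1-x_0)}{48\sqrt n}.
\]
\end{theorem}

The constant is positive for some $x_0$ unless $\phi\equiv0$ on $[0,1]$, that is, unless selling is never worthwhile.

\section{Multiple contracts}
\label{s:mult}

Now let the publisher enter a nonnegative random bid $R_j$ for each of several contracts, independently of the bidders' information. Let $a_j(x)$ be the probability that contract $j$ wins against a fixed outside bid $x$. The decentralized strategies of \cite{GMPV} have this form.

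Run the option auction with $R=\max_jR_j$, and give an impression that the holder does not win to the contract with the highest bid. Here $H=1-\sum_ja_j$, $\phi(x)=\E(x-R)^+$ and $U(b,x)=\E[(x-R)\1\{R\le b\}]$. The proof of (\ref{e:prem}) applies unchanged, for any $\lambda\in(0,1)$.

\begin{theorem}\label{t:mult}
Suppose that $V^*=V$ and that $\sum_ja_j$ is continuous on $[0,1]$. In every equilibrium, conditional on no audit:
\begin{enumerate}
\item given the signals, contract $j$ receives the impression with probability exactly $a_j(V)$;
\item the expected value delivered to contract $j$ is $\E[Va_j(V)]$;
\item expected revenue is at least $\E[V(1-\sum_ja_j(V))]-2/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The variable $V=V^*$ is $\mathcal G_i$-measurable, and it is the expectation of $v$ given all signals and seeds. So $\E[v\mid\mathcal G_i]=V$, and the holder's bid $b$ almost surely maximizes $U(\cdot,V)$. Bidding $b$ instead of $V$ loses $|V-R|$ whenever $\min\{b,V\}<R\le\max\{b,V\}$. Since $R$ has no atom in $(0,1]$, this event must have probability zero. The outcome is therefore almost surely that of the bid $V$, which proves the first two claims. By (\ref{e:prem}), expected revenue is at least
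\[
\E\phi(V)-2/\sqrt n+\E[R\,\1\{R\le V\}]=\E[VH(V)]-2/\sqrt n.\qedhere
\]
\end{proof}

The distribution of $V$ thus plays the part of the bid landscape in \cite{GMPV}. It does not depend on the contracts' bids or on the equilibrium, and a contract's spend in that model is the value it really receives. The first two claims hold for every $n\ge2$; many bidders are needed only for revenue. As in \cite{GMPV}, tuning the $a_j$ to given delivery targets requires knowing this landscape.

\section{Private values}
\label{s:private}

Advertisers also differ in how well an impression suits them. Let $v\in[0,1]$ now be its quality, and let bidder $i$ have value $v_i\in[0,v]$. An information structure specifies the joint distribution of all of these and the signals. Replace $v$ by $v_i$ in bidder $i$'s closedness condition and in $\tau_{i,t}$, and keep $V^*=\E[v\mid\tau]$. Lemma~\ref{l:closed}, Appendix~\ref{a:exist} and the truthfulness of the answers are unaffected. Since $v_i\le v$, so is Proposition~\ref{p:upper}.

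For $k>0$ and $\gamma\in[0,1]$, call the market \emph{$(k,\gamma)$-thick} if there are mutually independent events $T_i$, each determined by $s_i$, such that $v_i\ge v-\gamma$ on $T_i$ and $\sum_i\Pr[T_i]=k$. For example, let $v_i=\theta_iv$ as in \cite{ABM}, where the match values $\theta_i\in[0,1]$ are independent and bidder $i$ knows $\theta_i$. Then we may take $T_i=\{\theta_i\ge1-\gamma\}$. Information about $v$ remains arbitrary.

\begin{theorem}\label{t:private}
Run the option auction with any integer $1\le h\le n/2$ and $\ell=\sqrt h$. In a $(k,\gamma)$-thick market, every equilibrium satisfies
\[
\Pi\ge\E\phi(V^*)-\gamma-6/\sqrt h-3h/k .
\]
\end{theorem}

\begin{proof}
By (\ref{e:pay}) the claim is trivial unless $h\le k$, so assume this. On $T_i$ we have $U(W,v_i)\ge U(W,v)-\gamma$. Put $Z=U(W,v)-\gamma-p(N+1)\in[-3,1]$. Let $K=\sum_i\1_{T_i}$, and let $D$ count the non-entrants for whom $T_i$ holds. The argument for (\ref{e:key}), summed over these bidders, gives $\E[\rho(N)DZ]\le0$.

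We have $0\le K-D\le N$. If $N\ge2h$, then $p(N+1)=1$ and so $Z\le0$. Hence in all cases
\[
DZ\ge KZ-2h\ge kZ-3|K-k|-2h .
\]
Multiply by $h\rho(N)/k$, and use $0\le h\rho\le1$ and $\E|K-k|\le\sqrt k$. After conditioning on $(\tau,N)$, this gives
\[
\E\bigl[h\rho(N)(\phi(W)-p(N+1))\bigr]\le\gamma+3/\sqrt k+2h/k .
\]
For $x\in[0,1]$, consider the difference $x-p(N)-h\rho(N)(x-p(N+1))$. If $N<h$, it is at most $h/n$ by (\ref{e:rho}). If $z=N+1-h\ge1$, it is at most
\[
\frac1{\sqrt h}+\frac zh\Bigl(1-\frac z{\sqrt h}\Bigr)^+\le\frac2{\sqrt h}.
\]
Since $h\le k\le n$, we conclude that $\E\,p(N)\ge\E\phi(W)-\gamma-5/\sqrt h-3h/k$. Jensen's inequality and (\ref{e:pay}) finish the proof.
\end{proof}

The choice $h=\lfloor\sqrt n\rfloor$ requires no knowledge of $k$ or $\gamma$. With it, the auction's guarantee is within $\gamma+o(1)$ of the best possible whenever $k/\sqrt n\to\infty$.

\section{Charging per impression}
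\label{s:cpm}

The holder pays the premium even when the impression goes to a contract. Returning to common values, we show that this can be avoided in the affiliated model of Milgrom and Weber \cite{MW}. Assume that the signals are real numbers whose probability mass function satisfies $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$. Assume also that $V$ is non-decreasing in each signal and that each $r_i$ is one-to-one.

Let $V_{-i}=\E[v\mid s_{-i}]$. We first show that a typical bidder adds little to what the others know. Bounds of this order are familiar for independent signals \cite{AS}; affiliation is enough.

\begin{lemma}\label{l:infl}
Under these assumptions, $\sum_i\E|V-V_{-i}|\le\sqrt n$.
\end{lemma}

\begin{proof}
Draw $s_i'$ afresh from the distribution of $s_i$ given $s_{-i}$, and let $g_i=\E[\operatorname{sign}(s_i-s_i')\mid s]$. By Jensen's inequality, monotonicity, and the symmetry between $s_i$ and $s_i'$,
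\[
\E|V-V_{-i}|\le\E\bigl[(V(s)-V(s_i',s_{-i}))\operatorname{sign}(s_i-s_i')\bigr]=2\,\E[Vg_i].
\]
Given $s_{-i}$, the variable $g_i$ has mean zero and is non-decreasing in $s_i$. For $j\ne i$, affiliation makes the distribution of $s_j'$ stochastically non-decreasing in $s_i$, so $g_j$ is non-increasing in $s_i$. Thus $\E[g_ig_j\mid s_{-i}]\le0$, and $\E(\sum_ig_i)^2\le n$. Finally,
\[
2\sum_i\E[Vg_i]=\E\Bigl[(2V-1)\sum_ig_i\Bigr]\le\sqrt n.\qedhere
\]
\end{proof}

This lets another bidder make the holder's bid for him. In a first round, each bidder reports an estimate in $[0,1]$ and says whether he enters. In a second round, for each $i$, bidder $i+1$ (modulo $n$) is shown all estimates except $i$'s and reports a revised estimate $P_i\in[0,1]$.

With probability $\lambda$, one of the $2n$ reports is chosen uniformly for an audit. If it equals $y$, its author receives the impression with probability $y$, at price $y/2$. Otherwise a holder $I$ is drawn as before. If $R\le P_I$, he receives the impression at price $p(N)$. If not, it goes to the contract and nobody pays.

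\begin{theorem}\label{t:cpm}
Under the assumptions of this section, if $H$ is $L$-Lipschitz on $[0,1]$, this auction has an equilibrium, and every equilibrium satisfies $\Pi\ge\E\phi(V)-(3+9L)/\sqrt n$.
\end{theorem}

\begin{proof}
Neither of bidder $i$'s reports can affect $P_i$, so they affect his utility only through their audits. Hence the first reports are the $r_i$, and then $P_i=V_{-i}$. What remains is a finite entry game, which has an equilibrium.

Put $\epsilon=3L/\sqrt n$. Since $h\ge n/3$, Lemma~\ref{l:infl} gives
\begin{equation}\label{e:eps}
\frac1h\sum_i\E|H(V_{-i})-H(V)|\le\epsilon .
\end{equation}
Non-entrants do not gain by entering, so $\E[\1\{i\text{ stays out}\}\rho(N)H(V_{-i})(v-p(N+1))]\le0$. Summing and using (\ref{e:eps}), we get $\E[H(V)\omega(N)(v-p(N+1))]\le\epsilon$. Lemma~\ref{l:entry} with $x=v$ then yields
\[
\E[H(V)p(N)]\ge\E[VH(V)]-\epsilon-2/\sqrt n .
\]
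No bidder is ever chosen with probability above $1/h$, so $\E|H(V_{-I})-H(V)|\le\epsilon$. Expected revenue conditional on no audit is thus at least $\E[H(V)p(N)]-\epsilon$. By (\ref{e:cost}), $\E\,C(H(V_{-I}))\le\E\,C(H(V))+\epsilon$. Revenue less cost is therefore at least $\E\phi(V)-3\epsilon-2/\sqrt n$. Accounting for the audit as in (\ref{e:pay}) costs at most $1/\sqrt n$ more.
\end{proof}

The information structure of Theorem~\ref{t:lower} satisfies the assumptions of this section, so this rate is also optimal.

\section{Conclusion}

With common values and many bidders, a publisher loses almost nothing by not knowing who knows what. One auction draws out all the information that any admissible mechanism can count on, and collects nearly all the surplus it creates. For generic information structures, the publisher can then bid for continuous representative allocations as though she faced a fixed price equal to the pooled estimate of value.

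Our results concern exact equilibria of a single auction, without collusion or false identities. The audit incentives are small, and covering all information structures at once takes infinitely many questions. It would be useful to know the best guarantee when bidders optimize only approximately. Private values in thin markets also remain open.

\section*{Appendix}
\appendix

\section{Existence of equilibrium}
\label{a:exist}

Fix truthful answers, and let each bidder enter with a probability that depends on his signal. For an event $B$ specifying $\tau_{-i}$ and $N_{-i}$, put $\alpha_B=\Pr[B\mid s_i]$ and $\beta_B=\E[v\1_B\mid s_i]$. These are polynomials in the other bidders' entry probabilities.

Conditional on no audit, and with optimal final bids, bidder $i$'s utility from either entry decision is
\[
\sum_B w_B\,\alpha_B\bigl(\phi(\beta_B/\alpha_B)-p_B\bigr).
\]
Here the constants $w_B$ and $p_B$ are his probability of being the holder and the premium, and terms with $\alpha_B=0$ vanish. Since $\phi$ is continuous and bounded on $[0,1]$, this expression is continuous in the entry probabilities. Kakutani's theorem gives entry probabilities that are mutual best replies.

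Let the holder bid $\beta_B/\alpha_B$, and bid $0$ after any observation of probability zero. A bidder's answers affect only his audit utility, which truthfulness maximizes. His entry decision and final bid affect only the rest. So no joint deviation is profitable.

\section{Proof of Theorem \ref{t:lower}}
\label{a:lower}

Let $G_1,\dots,G_n$ be independent with $\Pr[G_i=k]=2^{-k-1}$ for $k\ge0$. Each has mean $1$ and variance $2$. Put $s_i=\min\{G_i,n\}$ and $\sigma=\sum_is_i$. Then $\Pr[s_i>k]=\Pr[s_i=k]$ for $k<n$.

Let $w=\lceil2\sqrt n\rceil\le3\sqrt n$ and $v=F(\sigma)$, where $F$ equals $(1+x_0)/2$ up to $n-w$, equals $1$ from $n+w$ on, and is linear in between. Its slope there is $\Delta=(1-x_0)/(4w)$. The event $\sigma=n$ has positive probability given any $s_i$, so each $r_i$ is strictly increasing and $V^*=v$.

Let $B$ be the event that $|\sigma-n|<w$ and all $s_i<n$. Chebyshev's inequality for $\sum_iG_i$ and a union bound give $\Pr[B]\ge1/2-n2^{-n}\ge1/4$.

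Fix an equilibrium of any mechanism. Let $x_i$ be the probability that bidder $i$ receives the impression given $s$, and let $u_i(k)$ be his expected utility given $s_i=k$. The signals are independent, and signal $k+1$ can imitate signal $k$. So for $k<n$,
\[
u_i(k+1)-u_i(k)\ge\E\bigl[x_i\,(F(\sigma+1)-F(\sigma))\mid s_i=k\bigr].
\]
Since $u_i(0)\ge0$,
\[
\E\,u_i(s_i)\ge\sum_{k<n}\Pr[s_i>k]\bigl(u_i(k+1)-u_i(k)\bigr)\ge\Delta\,\E[x_i\1_B].
\]
Expected revenue is the value received by the bidders less their utilities. Since $\sum_ix_i\le q$ and $v-\Delta\ge x_0\ge0$, it is at most $\E[(v-\Delta\1_B)q]$. Therefore
\[
\Pi\le\E\phi(v-\Delta\1_B)\le\E\phi(v)-H(x_0)\Delta\Pr[B]\le\E\phi(v)-\frac{H(x_0)(1-x_0)}{48\sqrt n}.
\]

\end{document}
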